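# A uniformly near-optimal bandit algorithm for scratch games

Claude

*Autonomous unpublished manuscript*

## Abstract

Scratch games are bandit problems in which each arm is a finite pool of tickets drawn without replacement. For winning and losing tickets, we show that one policy is nearly the best on every instance and at every time. Consider $K$ games of equal size, with $N$ tickets in all. Our policy knows neither the instance nor the horizon. Up to $\sqrt N\,\mathrm{polylog}\,N$, it gains as much as any policy that is told the horizon and the exact contents of the games, but not which game is which. By comparison, the usual minimax regret at time $N/2$ is at least of order $\sqrt{KN}$ for $K\ge4$. The error $\sqrt N$ is optimal up to logarithms when $K\ge2$ and the games exceed a constant size. For games of arbitrary sizes, with independent tickets and winning rates drawn from an unknown prior, the same upper bound holds against the Bayes-optimal policy.

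**Keywords:** Multi-armed bandits, drawing without replacement, compound decisions, empirical Bayes

## 1. Introduction

In a multi-armed bandit problem, a player repeatedly selects an arm and collects a random reward. Féraud and Urvoy (2012) introduced a variant, scratch games, in which each arm holds finitely many tickets and a scratched ticket is gone. They asked how much a player can get out of this structure, and their stated goal was a policy that optimizes the expected gain at all times at once. Does such a policy exist?

A regret bound does not answer this question. In advertising or emailing there are many campaigns, each with a small inventory. With $K$ games of $n$ tickets, every policy has worst-case regret at least of order $K\sqrt n$ halfway through. For fixed $n$ this is a constant fraction of the gain. Two policies with regret of the optimal order may thus earn very different amounts.

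We compare policies directly, on each instance. The competitor is told the horizon and the list of the numbers of winning tickets. Only the matching between this list and the games is hidden. It may use the list to tune its exploration, to stop a game whose winners have probably been drawn, or to infer the contents of one game from the others.

In this paper we prove that, for binary rewards, all this knowledge is worth at most $\sqrt N\,\mathrm{polylog}\,N$, where $N=nK$. One policy, using no horizon and no prior, achieves this against every competitor. A lower bound of order $\sqrt N$ holds for $K\ge2$ and $n$ above a constant. It follows that the policy is minimax up to a factor $1+o(1)$ between times $N/4$ and $3N/4$, once $K$ outgrows a power of $\log N$. For unequal sizes, independent tickets and rates drawn from a common unknown prior, it is within $\sqrt N\,\mathrm{polylog}\,N$ of the Bayes-optimal policy for every horizon.

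## 2. Related works

Féraud and Urvoy (2012) built the policy UCBWR on the inequality of Serfling (1974), and later adapted Exp3 and Thompson sampling (Féraud and Urvoy, 2013). Limited arms also appear in Combes et al. (2015) and Gaucher (2020). For arms whose means decrease with use, Seznec et al. (2019) obtain regret $\tilde O(\sqrt{Kt})$. These works compare the player with an oracle that knows each arm. Chakrabarti et al. (2008) exploit the distribution of the means of mortal arms when it is known. The value of stopping a known urn was studied by Shepp (1969).

With a known prior, index rules (Gittins, 1979) and Lagrangian bounds (Brown and Smith, 2020) are available. Our decreasing price is the prevailing charge of Weber (1992). Hsu et al. (2019) tune policies on sampled instances, and Gast et al. (2021) learn Markovian bandits over repeated episodes. Here there is one run, and no ticket is restored.

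Our benchmark is the permutation-invariant oracle of compound decision theory (Robbins, 1951; Hannan and Robbins, 1955; Greenshtein and Ritov, 2008). Similar benchmarks are used in distribution estimation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016). Polyanskiy and Wu (2021) give sharp rates for compound estimation. Tang and Polyanskiy (2023), Han and Niles-Weed (2024) and Liang and Han (2025) compare permuted populations with independent ones. Lemma 3 below is a local result of that kind for adaptive sampling, where the player may learn some games exactly while still exploring others.

We also borrow the method of types (Cover and Thomas, 2006), the determinant argument of linear bandits (Abbasi-Yadkori et al., 2011), and the idea of controlling optimistic planning through the variance of the value function (Azar et al., 2017).

## 3. Problem setup: scratch games with hidden labels

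The games are divided into known *classes*. Class $j$ has $K_j$ games, each an urn of $n_j$ tickets with rewards in $\{0,1\}$. Put $N=\sum_j n_jK_j$ and assume $N\ge3$. Game $i$ may be scratched at most $N_i$ times, where the known cap $N_i$ is at most the size of its urn. The main case is one class with $N_i=n$. Classes and caps will let us treat unequal sizes.

The *type* of a game is its number of winning tickets. An *instance* is a multiset of $K_j$ types for each class. The types are dealt uniformly at random to the games of their class, and each urn is shuffled, all independently. When the caps in a class are equal, the dealing is not an assumption, since the player can perform it by renaming the games at random.

At each step a policy $P$ scratches the next ticket of a game that is below its cap. Its gain after $t\le\sum_iN_i$ steps is $G_P(t)$. A *competitor* is any policy, possibly randomized, that may depend on the instance. We write

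$$G^*(t)=\max_{P\text{ competitor}}E[G_P(t)].$$

If each class has one game, competitors know every type. They then include both reference policies of Féraud and Urvoy (2012), in particular the optimal static policy OS, which exhausts the games in order of decreasing mean.

## 4. An empirical Bayes algorithm for scratch games

The policy pools the games of a class to learn the probability of a win after $k$ wins in $s$ draws. It lowers a price slowly, and plays a game while an optimistic estimate says that continuing is worth that price.

We take $N$ larger than an absolute constant, since otherwise our upper bound is trivial. Let $L=\lceil C_0\log N\rceil$ for a large absolute constant $C_0$. We write $A\lesssim A'$ if $A\le L^CA'$ for an absolute constant $C$, and $\tilde O(A')$ for a quantity whose absolute value is $\lesssim A'$. Definitions and lemmas refer to one class, of $K$ urns of size $n$.

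### 4.1. Confidence bands

A game is in *state* $x=(s,k)$, at *depth* $s$, after $k$ wins in $s$ draws. The next state is $x^+$ after a win and $x^-$ after a loss. For $s<n$, put

$$r=n-s,\qquad m=\min(s+1,r),\qquad \mu=k/s\quad(\mu=0\text{ if }s=0),$$

$$\delta_m(u)=\sqrt{\frac{u(1-u)}m}+\frac1m,\qquad \delta(x)=\delta_m(\mu),\qquad I^\pm(x)=\mu\pm L^4\delta(x).$$

We have $1/m\le\delta_m\le2/\sqrt m$ and $|\delta_m(u)-\delta_m(u')|\le\sqrt{|u-u'|/m}$. Hence, for $A\ge1$,

$$|u-u'|\le A\delta_m(u)\ \Longrightarrow\ \frac{\delta_m(u)}{3A}\le\delta_m(u')\le2\sqrt A\,\delta_m(u).\tag{1}$$

Type $w$ has rate $\theta=w/n$ and remaining rate $\rho_w(x)=(w-k)/r$. The rate $\theta$ lies between $\mu$ and $\rho_w$, and $\theta-\mu=(r/n)(\rho_w-\mu)$. Call $w$ *typical* for $x$ if $\rho_w(x)\in[0,1]$ and $|\rho_w(x)-\mu|\le L\delta(x)$.

**Lemma 1.** *For a shuffled urn of type $w$, the following hold with probability at least $1-N^{-30}$.*

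*(a) The type is typical for every state of the path with $s<n$.*

*(b) Every run of $\ell$ consecutive tickets contains $\ell\theta\pm L\sqrt\ell$ wins.*

*Moreover, on any path:*

*(c) If $w$ is typical for $x$ and for all later states, then for each $\ell\le r$ the average of $\rho_w$ over the $\ell$ states starting at $x$ lies in $[I^-(x),I^+(x)]$.*

**Proof.** The Hoeffding and Bernstein inequalities remain valid without replacement (Hoeffding, 1963, Theorem 4). The first gives (b).

Claim (a) is trivial for $s=0$. Otherwise let $j=\min(s,r)\ge m/2$ and $y=32\log N$. Apply Bernstein's inequality to the smaller of the scratched and unscratched parts. With probability at least $1-2e^{-y}$,

$$D:=|\rho_w-\mu|=\frac{n|k-s\theta|}{rs}\le\frac2j\left(\sqrt{2j\theta(1-\theta)y}+y\right).$$

Since $\theta(1-\theta)\le\mu(1-\mu)+D$, this gives $D=O(y\delta(x))$. A union bound proves (a).

For (c), inequality (1) gives $|\rho_w(x')-\theta|\le3L^2\delta_{m'}(\theta)$ at each state $x'$ from $x$ on. As $1/m'\le1/(s+1)+1/r'$, the average of $\delta_{m'}(\theta)$ is at most $(3+\log n)\delta_m(\theta)\le2L^{3/2}\delta(x)$. Finally $L+6L^{7/2}\le L^4$. ∎

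### 4.2. Zones and cells

Call a depth *early* if $s+1\le r$, and *late* otherwise. Split each of these two ranges into *blocks* according to $\lfloor\log_2m\rfloor$. There are $O(L)$ blocks. Let $\bar m,\bar r$ be the values of $m,r$ at the first depth of a block. The block has at most $\bar m$ depths, and $m,r$ vary in it by a factor at most 2.

For each block, cover $[0,1]$ from left to right by disjoint intervals $[u,u+\bar r\delta_{\bar m}(u)/(4n))$. A *zone* $z$ is a nonempty set consisting of the states of the block whose $\mu$ lies in one interval. Put

$$\mu_z=u,\qquad\delta_z=\delta_{\bar m}(u),\qquad a_z=\bar r\delta_z\ge1.$$

On $z$, $\delta(x)$ is within a constant factor of $\delta_z$. There are at most $N^2$ zones over all classes. The intervals are disjoint and have lengths $a_z/(4n)$. With (1), this gives two facts.

**(Z1)** A type that is typical for a state of $z$ has $|\theta-\mu_z|=O(La_z/n)$. Consider all states, in this block or the next, for which some such type is typical. They satisfy $|\mu-\mu_z|\lesssim a_z/n$ and $\delta_z\lesssim\delta(x)\lesssim\delta_z$. They therefore lie in $\tilde O(1)$ zones, which we call the *neighbours* of $z$.

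**(Z2)** If $\Delta\ge\bar m^{-1/2}/2$, the zones of a block with $|\mu_z-\lambda|\le2\Delta$ satisfy $\sum_za_z=O(n\Delta)$.

Let $R_w=w-k$ and $\bar R_w=r-R_w$. Under type $w$, each sequence leading to $x$ has probability $q_w(x)=\binom r{R_w}/\binom nw$. Call a function of $y=(y_1,y_2)$ *flat* if, on the complex polydisc $|y_1|,|y_2|\le4$, it is holomorphic, real at real points, and within $1/10$ of 1.

**Lemma 2.** *Each zone splits into $\tilde O(1)$ cells $c$, each with affine coordinates $y(x)\in[-1,1]^2$, such that the following holds. Let $W_c$ be the set of types that are typical for some state of $c$. For $w\in W_c$ and $x\in c$,*

$$q_w(x)=\alpha_w\kappa(x)\psi_w(y),\qquad R_w(x)=\alpha'_w\psi'_w(y),\qquad\bar R_w(x)=\alpha''_w\psi''_w(y),$$

*where $\alpha_w,\kappa>0$, $\alpha'_w,\alpha''_w\ge0$, and $\psi_w,\psi'_w,\psi''_w$ are flat.*

**Proof.** Exchanging wins and losses if necessary, assume $\mu_z\le1/2$. Let $\sigma=\bar m\delta_z$. On $z$ we have $k-\mu_zs=O(\sigma)$. By (Z1), the relevant types lie in an integer interval $W$ with $|W|\lesssim a_z=\bar r\sigma/\bar m$, on which $R_w=r\mu_z+\tilde O(a_z)$.

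Up to a factor independent of $x$,

$$q_{w+1}(x)/q_w(x)=\bar R_w/(R_w+1).\tag{2}$$

In each cell we centre $y$ at one of its states $x_1$. We take for $\kappa$ the function $q_w$ of the least type in $W$ that is feasible on the cell. Then $\psi_w$ is a product of at most $|W|$ factors (2), each divided by its value at $x_1$. Let $\varepsilon=L^{-C_1}$ with $C_1$ large. The hidden constants below do not depend on $C_1$.

*Case $\sigma\ge1/\varepsilon$.* Here $\mu_z$ is of order $\sigma^2/\bar m$. So $R_w$ and $R_w+1$ equal $r\mu_z(1+\tilde O(1/\sigma))$, and $\bar R_w=r(1-\mu_z)(1+\tilde O(1/\sigma))$. Cut $z$ into $O(\varepsilon^{-2})$ squares of side $\varepsilon$ in the coordinates $(s/\bar m,(k-\mu_zs)/\sigma)$, and rescale by $\varepsilon$ to define $y$.

On the polydisc, $s-s_1=O(\varepsilon\bar m)$ and $k-k_1=\mu_z(s-s_1)+O(\varepsilon\sigma)$. Thus each of $R_w$, $R_w+1$ and $\bar R_w$, divided by its value at $x_1$, equals

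$$1-\frac{s-s_1}{r(x_1)}+\tilde O\!\left(\frac{\varepsilon\bar m}{\bar r\sigma}\right)=1+\tilde O(\varepsilon).$$

The middle term cancels in (2). Each normalized factor is $1+\tilde O(\varepsilon/a_z)$, so $\psi_w=1+\tilde O(\varepsilon)$.

*Case $\sigma<1/\varepsilon$.* Now $\mu_z\le2\sigma^2/\bar m$, so $k$ takes $O(\varepsilon^{-2})$ values on $z$. If $\bar m<\varepsilon^{-3}$, use single states as cells, with constant functions.

Otherwise a cell has fixed $k$ and has $s$ in an interval of length $\varepsilon^3\bar m$. All functions are taken to depend only on $y_1=(s-s_1)/(\varepsilon^3\bar m)$. For $w\ge k$ in $W$, the number $R_w$ is constant and $\lesssim\varepsilon\bar r$. So $\bar R_w\ge r/2$, and normalized $\bar R_w$ is $1+O(\varepsilon^3\bar m/\bar r)$. Hence $\psi_w=1+\tilde O(\varepsilon^2)$. ∎

### 4.3. The policy

For a cell $c$, let $\mathcal F_c$ be the set of real polynomials $f$, of degree at most $L$ in each of $y_1,y_2$, such that at every $x\in c$

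$$N^{-4}\le f(x)\le\pi/2-N^{-4},\qquad I^-(x)\le\sin^2f(x)\le I^+(x).$$

The polynomial $f$ predicts a win with probability $\sin^2f(x)$. Let $\mathcal L_t(f)$ be its log-likelihood on the tickets scratched from states of $c$ up to time $t$, in all games of the class. Call $f$ *plausible* at time $t$ if

$$\mathcal L_u(f)\ge\max_{\mathcal F_c}\mathcal L_u-\beta\quad\text{for all }u\le t,$$

where $\beta=L^{C_2}$ is fixed in Lemma 4. These constraints are convex. For $x\in c$, let $J(x)$ be the set of points of $[0,1]$ within $N^{-2}$ of $\sin^2f(x)$ for some plausible $f$. If there is none, let $J(x)=\{\mu\}$.

For game $i$ and price $\lambda$, the *band* at $x$ is the interval

$$\big[(N_i-s)(I^-(x)-\lambda)_+,\ (N_i-s)(I^+(x)-\lambda)_+\big],$$

and it is $\{0\}$ at the cap. Write $\mathrm{clip}$ for the projection onto the band. The optimistic value $U$ is zero at the cap, and below the cap

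$$\tilde Q(x)=\max_{\tilde p\in J(x)}\{\tilde p-\lambda+\tilde pU(x^+)+(1-\tilde p)U(x^-)\},\qquad U(x)=\mathrm{clip}\,\tilde Q(x).\tag{3}$$

Call a state *opening* if $s+1\le n/K$, *middle* if $m>n/K$, and *closing* otherwise.

> For $\lambda=1,\ 1-N^{-2},\ 1-2N^{-2},\dots,-N^{-2}$, and for each game $i$ in turn, run one *episode*:
>
> - Compute $U$ from the current sets $J$. Keep it fixed during the episode.
> - While game $i$ is below its cap, let $x$ be its state. If $U(x)>0$, or if $x$ is opening and $I^+(x)>\lambda$, scratch a ticket. Otherwise end the episode.

**Figure 1:** The policy EBWR (Empirical Bayes Without Replacement).

At the last price $U$ is positive below the cap, so every game is eventually exhausted. A ticket is scratched only if $I^+(x)>\lambda$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any classes, caps and instance with binary rewards, and any competitor $P$. Run EBWR and $P$ on the same shuffled urns. With probability at least $1-N^{-2}$, for all $t\le\sum_iN_i$,*

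$$G_{\rm EBWR}(t)\ge G_P(t)-C(\log N)^C\sum_j\sqrt{n_jK_j}.$$

Taking expectations gives the same bound, with a larger $C$, for $G^*(t)-E[G_{\rm EBWR}(t)]$.

The proof is an exchange argument. At the current price, the tickets taken only by EBWR are not a loss overall, and those taken only by $P$ are not a profit. There are three obstacles: the games are dependent, the winning probabilities are unknown, and one game can change the gain by order $n$. We treat them in that order.

### 4.4. Dependence between games

Let $\Gamma$ be the empirical distribution of the types of the class. Any one game is a shuffled urn with type drawn from $\Gamma$. Call this law $P_\Gamma$.

Under $P_\Gamma$ and given state $x$, let $p(x)$ be the probability that the next ticket wins. Let $e(x)$ be the probability that the type fails to be typical for $x$ or for a later state. At states of probability zero put $p=\mu$ and $e=1$. At depth $n$ put $e=0$. Then

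$$e(x)\ge p(x)e(x^+)+(1-p(x))e(x^-).\tag{4}$$

Let $\Omega$ be the event that every game satisfies Lemma 1(a,b) and has $e\le N^{-14}$ along its whole path. By (4) and the maximal inequality, $\Omega$ fails with probability at most $2N^{-15}$.

A *procedure* reveals tickets $X_1,X_2,\dots$, each being the next ticket of some game. It may use the instance, the revealed tickets and independent randomness, and it may stop. Let $x_t$ be the state from which $X_t$ is drawn. A *test* for a zone $z$ is a product $Z=\prod_t\zeta_t(X_t)$ of predictable nonnegative functions such that

$$\zeta_t\equiv1\text{ unless }x_t\in z,\qquad p(x_t)\zeta_t(1)+(1-p(x_t))\zeta_t(0)\le1.$$

We extend procedures and tests to impossible histories in any way that respects these conditions. If the games were independent, we would have $EZ\le1$.

**Lemma 3.** *For any procedure and any $M$ tests for a zone, with probability at least $1-N^{-9}$ all of them satisfy $\log Z\le\log M+\tilde O(1)$.*

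**Proof.** Let $s^*$ be the first depth after the block of $z$. Call the first $s^*$ tickets of a game its *prefix*. We give each game a random label, out of $D\lesssim1$ possible labels. Two of them are called *out* and *bad*, and the others are *ordinary*. We require that:

- a game labelled out never visits $z$;
- a game is bad with probability at most $2N^{-30}$;
- given the type and an ordinary label, the law of the prefix depends only on the label.

*Construction of labels.* Suppose $s^*<n$, the state at depth $s^*$ lies in a cell $c$ of a neighbour of $z$, and $w\in W_c$. Expand $\psi_w=\sum_j\tau_j(w)y^j$ over multi-indices $j$. Cauchy's estimates give $\tau_0\ge0.9$ and $|\tau_j|\le0.1\cdot4^{-|j|}$ for $j\ne0$. So all terms of

$$\psi_w(y)=\Big(\tau_0-\sum_{j\ne0}|\tau_j|\Big)+\sum_{j\ne0}|\tau_j|\big(1+\mathrm{sign}(\tau_j)y^j\big)$$

are nonnegative on $c$. Choose a term with probability proportional to its value. The label is $(c,0)$ for the first term, $(c,j,\mathrm{sign}\,\tau_j)$ if $1\le|j|\le L$, and bad if $|j|>L$. For each ordinary label, the probability of the prefix and the label given $w$ is a function of $w$ times a function of the prefix, as required.

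If $s^*=n$, only $\tilde O(1)$ types are typical for a state of $z$. Label a game of such a type by its type.

In all remaining cases, the label is out if the path avoids $z$, and bad otherwise. Lemma 1, (Z1) and the decay of $\tau_j$ bound the probability of a bad label.

*Comparison with independent labels.* Let $\gamma$ be the law of the label under $P_\Gamma$, and let $\nu$ be the vector of label counts. Condition on there being no bad label, on the multiset of types carrying each ordinary label, and on the multiset of ticket sequences labelled out. Regard these multisets as shuffled decks.

The experiment can then be generated as follows. Arrange the labels uniformly with counts $\nu$. Deal the out games from their deck. Draw the other prefixes independently given their labels. When a prefix has been fully revealed, deal the game's type from the deck of its label, and shuffle its remaining tickets.

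Define a reference experiment with the same decks, in which labels are independent with law $\gamma$. A game that is not out draws its prefix from $P_\Gamma$ given its label. If a deck is empty, or after a bad prefix, fill in fixed tickets, avoiding $z$ for an out game. Conditioned on having counts $\nu$, this is the experiment above.

In the reference experiment, a ticket drawn from $x\in z$ wins with conditional probability exactly $p(x)$. Indeed, a path reaching $z$ is automatically not out, and the rest of the history gives no further information on its unfinished prefix. So $Z$ has reference expectation at most 1. Its true conditional expectation is therefore at most $1/\mathrm{Mult}_\gamma(\nu)$, where $\mathrm{Mult}_\gamma$ is the multinomial law.

Let $d_\nu=K\cdot\mathrm{KL}(\nu/K\,\|\,\gamma)$. The method of types gives $\mathrm{Mult}_\gamma(\nu)\ge(K+1)^{-D}e^{-d_\nu}$. The labels $\xi$ attached to the $K$ listed types are independent, with average law $\gamma$. The inequality of arithmetic and geometric means shows that the product of their weights $\nu_\xi/(K\gamma_\xi)$ has expectation at most 1. Hence the true probability of the counts $\nu$ is at most $e^{-d_\nu}$. Summing over $\nu$,

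$$E[Z;\text{ no bad label}]\le(K+1)^{2D}.$$

Markov's inequality and a union bound finish the proof. ∎

### 4.5. Learning the winning probabilities

Put $h(u)=\arcsin\sqrt u$, so that $|h(u)-h(u')|\le2\sqrt{|u-u'|}$. Forecasts $\tilde p_t$ are *accurate* on a set of tickets if, in every zone, the sum of $(h(\tilde p_t)-h(p(x_t)))^2$ over those tickets is $\lesssim1$.

**Lemma 4.** *On $\Omega$, outside an event of probability $N^{-7}$, the run of EBWR has these properties.*

*(a) The sets $J(x)$ never grow, and they contain $p(x)$ whenever $e(x)\le N^{-9}$.*

*(b) Any forecasts $\tilde p_t\in J(x_t)$, with $J$ taken at the start of the episode, are accurate.*

**Proof.** Fix a cell $c$. If $\Gamma(W_c)=0$, then $e=1$ on $c$ and the cell is never visited. So assume $\Gamma(W_c)>0$.

*Approximation.* Let $p_c$ be defined as $p$, with $\Gamma$ conditioned on $W_c$. On $c$ we have $|p-p_c|\le e$ and, by (Z1), $p_c=\mu+O(L\delta)$. By Lemma 2,

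$$h(p_c)=\arctan\sqrt{\frac{\sum_{w\in W_c}\Gamma(w)\alpha_w\alpha'_w\psi_w\psi'_w}{\sum_{w\in W_c}\Gamma(w)\alpha_w\alpha''_w\psi_w\psi''_w}}.$$

If either sum vanishes identically, this is constant. Otherwise both sums have argument at most $1/4$ in absolute value on the polydisc. So the expression is holomorphic there and bounded by an absolute constant.

Let $\eta=N^{-4}$, and let $f_c$ be the Taylor polynomial of $(1-4\eta)h(p_c)+\pi\eta$ of degree $L$ in each variable. Its error on $c$ is $O(4^{-L})$, so $f_c\in\mathcal F_c$. Wherever $e\le N^{-9}$,

$$|f_c-h(p)|\le N^{-3},\qquad f_c\ge(1-4\eta)h(p),\qquad\tfrac\pi2-f_c\ge(1-4\eta)\big(\tfrac\pi2-h(p)\big).$$

By concavity of the sine, $\mathcal L_t(f_c)\ge\mathcal L_t(h(p))-1$ on $\Omega$.

*Confidence sets.* For fixed $f$, take at each ticket from $c$ the square root of the likelihood ratio of $\sin^2f$ to $p$, divided by $\cos(f-h(p))$. The product up to any fixed time is a test. Apply Lemma 3 to all times and to an $N^{-6}$-net of $\mathcal F_c$ in the supremum norm on $c$, for all cells of a zone. The nets have size $\exp(\tilde O(1))$, and each log-likelihood term is $2N^4$-Lipschitz. Since $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, we get for all $f\in\mathcal F_c$ and all $t$

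$$\mathcal L_t(f)-\mathcal L_t(h(p))+\sum_{u\le t,\ x_u\in c}\big(f(x_u)-h(p(x_u))\big)^2\le\beta_0.$$

Here $\beta_0\lesssim1$ does not depend on the policy. Choose $\beta\ge\beta_0+1$. Then $f_c$ is always plausible, which proves (a). For every plausible $f$, the displayed sum is at most $2\beta$.

*Accuracy.* For a ticket from $c$, let $f_t$ be a polynomial that yields $\tilde p_t$ and was plausible at the start of the episode. Put $g_t=f_t-f_c$. Two members of $\mathcal F_c$ differ by $\tilde O(\bar m^{-1/2})$ on $c$, because their predictions lie in $[I^-,I^+]$. An episode has at most $\bar m$ tickets in $c$. Hence $\Lambda_t(g_t)\lesssim1$, where

$$\Lambda_t(g)=\sum_{u\le t,\ x_u\in c}g(x_u)^2+\frac1{|c|}\sum_{x\in c}g(x)^2.$$

This quadratic form is positive definite on the restrictions of our polynomials to $c$, a space of dimension at most $(L+1)^2$. Cauchy–Schwarz and the rank-one determinant formula give

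$$g_t(x_t)^2\le\Lambda_t(g_t)\Big(1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\Big)\lesssim\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}}.$$

As $\Lambda_t\le(1+N^3)\Lambda_0$, these terms sum to $\tilde O(1)$. Finally $|h(\tilde p_t)-h(p(x_t))|\le|g_t(x_t)|+3/N$. ∎

Let $V$ be the value of optimally stopping one game at price $\lambda$ under $P_\Gamma$. It is zero at the cap. Below the cap, $V=\max(0,Q)$ with $Q=p-\lambda+pV(x^+)+(1-p)V(x^-)$.

**Lemma 5.** *At every state below the cap,*

$$Q\ge(N_i-s)(I^--\lambda)-2re,\qquad|V-\mathrm{clip}\,V|\le2re.$$

*If Lemma 4(a) holds, then $U\ge V-rN^{10}e$ at every state, and $\tilde Q\ge Q-rN^{10}e$ wherever $e\le N^{-9}$.*

**Proof.** The first two claims are immediate at states of probability zero. Elsewhere, playing to the cap gives $Q\ge(N_i-s)(p-\lambda)$, and $p=E[\rho_w\mid x]\ge I^--e$. A stopping rule earns the expected sum of $\rho_w-\lambda$ over its draws. So Lemma 1(c) gives $V\le(N_i-s)(I^+-\lambda)_++2re$. Both claims follow.

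For $U$, use backward induction. If $e>N^{-9}$, the claim is trivial because $V\le2r$. Otherwise $p\in J$, and (4) gives $\tilde Q\ge Q-(r-1)N^{10}e$. The map clip is monotone and 1-Lipschitz, and $\mathrm{clip}\,Q=\mathrm{clip}\,V\ge V-2re$. ∎

Accurate forecasts obey the same deviation bound as true conditional probabilities.

**Lemma 6.** *Fix a procedure, predictable forecasts $\tilde p_t$, a zone, and $N^{O(1)}$ predictable sequences $g_t\in[-1,1]$ that vanish outside the zone. Put $d_t=g_t(X_t-\tilde p_t)$. With probability at least $1-N^{-9}$, each sequence on whose support the forecasts are accurate satisfies*

$$\Big|\sum_td_t\Big|\lesssim1+\Big(\sum_td_t^2\Big)^{1/2}.$$

**Proof.** Write $p_t=p(x_t)$, $\sigma_t^2=g_t^2p_t(1-p_t)$ and $S=\sum\sigma_t^2$. The factors $\exp(\pm\eta g_t(X_t-p_t)-\eta^2\sigma_t^2)$ define tests for $\eta=1,2^{-1},\dots,2^{-L}$. Lemma 3 gives $|\sum g_t(X_t-p_t)|\lesssim1+\sqrt S$.

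Under a Bernoulli$(p_t)$ draw, $d_t^2\in[0,1]$ has mean at least $\sigma_t^2$. So the factors $\exp(\sigma_t^2/2-d_t^2)$ also define a test, and $S\lesssim1+\sum d_t^2$.

Finally, with $\epsilon_t=|h(\tilde p_t)-h(p_t)|$, Taylor's formula gives $|\tilde p_t-p_t|\le2\sqrt{p_t(1-p_t)}\,\epsilon_t+\epsilon_t^2$. Accuracy and Cauchy–Schwarz yield $|\sum g_t(\tilde p_t-p_t)|\lesssim1+\sqrt S$. ∎

### 4.6. Fluctuations of the value

Put $B=\sqrt{nK}$ and $\Delta_0=\sqrt{K/n}$, so that $n\Delta_0=K/\Delta_0=B$. The *net gain* of a set of tickets at price $\lambda$ is $\sum(X_t-\lambda)$.

Fix a procedure and a price $\lambda\in[-N^{-2},1]$. Suppose that some tickets of the class are predictably marked as *counted*, and that these are consecutive within each game. Each counted ticket has three predictable attributes: a price $\lambda_t\in[\lambda,1]$, a function $U_t$ lying in the band of its game at that price, and a forecast $\tilde p_t$. Define its drift and noise by

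$$v_t=\tilde p_t-\lambda_t+\tilde p_tU_t(x_t^+)+(1-\tilde p_t)U_t(x_t^-)-U_t(x_t),$$

$$d_t=\big(1+U_t(x_t^+)-U_t(x_t^-)\big)(X_t-\tilde p_t).$$

If $x'_t$ is the state after the draw, then

$$X_t-\lambda_t+U_t(x'_t)-U_t(x_t)=v_t+d_t.\tag{5}$$

Let $U_i^{\rm first}$ be the value before the first counted ticket of game $i$, and $U_i^{\rm last}$ the value after the last one. Both are zero if there is none. Put

$$\Pi_i=U_i^{\rm first}+\sum_{t\text{ counted in }i}\big(|v_t|+\lambda_t-\lambda\big),\qquad\Pi=\sum_i\Pi_i.$$

**Lemma 7.** *On $\Omega$, outside an event of probability $N^{-7}$, we have*

$$\Big|\sum_{t\text{ counted}}d_t\Big|\lesssim B+\sqrt{B\Pi}$$

*whenever the counted tickets satisfy the following conditions.*

1. *The state $x_t$ is middle, $\lambda_t\le I^+(x_t)$, and $\mu(x_t)-\lambda\lesssim\Delta_0$.*
2. *If $(\lambda_t,U_t)$ changes between successive counted tickets of a game, the old and new functions are at most $1/N$ at the state in between.*
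3. *The forecasts are accurate.*

**Proof.** A *segment* is the set of counted tickets of one game in one block. Assign it to the zone $z$ of its first state. By (Z1), it stays in the neighbours of $z$.

*Step 1: segments have range $\tilde O(a_z)$.* At $x_t$ and its successors of depth less than $n$, we have $I^\pm=\mu_z+\tilde O(\delta_z)$. Also $\lambda_t-\mu_z\lesssim\delta_z$. So the band gives, at $x_t$ and both successors,

$$U_t=(N_i-s)(\mu_z-\lambda_t)+\tilde O(a_z).\tag{6}$$

Thus $v_t$ and the coefficient in $d_t$ are $\tilde O(a_z)$.

Every partial sum $H$ of $v_t+d_t$ along the segment is also $\tilde O(a_z)$. To see this, note that partial sums of $X_t-\mu_z$ are $\tilde O(a_z)$ by (Z1). If $(\lambda_t,U_t)$ is constant on the segment, the terms in $\mu_z-\lambda_t$ cancel by (5) and (6). If it changes, condition 2 and the lower end of the band give $|\lambda_t-\mu_z|\lesssim\delta_z$ for every price of the segment. Those terms are then $\tilde O(a_z)$, and the changes of function contribute at most 1.

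*Step 2: one zone.* Sum over the segments assigned to $z$, and put

$$Y_z=\sum_{\rm segments}|H_{\rm end}|+\sum_t|v_t|,\qquad S_z=\sum_td_t^2.$$

Let $H_t$ be the partial sum before ticket $t$. On each segment,

$$H_{\rm end}^2=\sum(v_t+d_t)^2+2\sum H_t(v_t+d_t).$$

By Step 1, $S_z\lesssim a_zY_z+|\sum H_td_t|$. Apply Lemma 6 in each neighbour of $z$. Here and below we normalize weights by the bounds of Step 1, and set a weight to zero if it exceeds its bound. We get $|\sum H_td_t|\lesssim a_z^2+a_z\sqrt{S_z}$, and so

$$S_z\lesssim a_zY_z+a_z^2.$$

For integers $1\le b\le n$ and $0\le s\le n$, say that a counted ticket is *$(b,s)$-retained* if its depth is less than $s$ and the counted net gain of its game, at price $\lambda$, has not previously fallen below $-b$. This is predictable, and $(n,n)$ retains all counted tickets. Let $\mathcal E$ be the maximum over $(b,s)$ of $|\sum_{\rm retained}d_t|$. Lemma 6 gives

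$$\mathcal E\lesssim\sum_z\big(\sqrt{a_zY_z}+a_z\big),\tag{7}$$

where $z$ ranges over the zones that are assigned a segment.

*Step 3: groups of zones.* Group these zones by block and by the power of two $\Delta$ such that

$$\Delta\le\max(|\mu_z-\lambda|,\bar m^{-1/2})<2\Delta.$$

There are $O(L^2)$ groups. We have $\Delta\le2$ and, by condition 1, $\Delta\lesssim\Delta_0$. We claim that in each group

$$\sum_zY_z\lesssim K/\Delta+\Pi+\mathcal E.\tag{8}$$

Choose $1\le A\lesssim1$ such that every segment satisfies $|\theta-\mu_z|\le A\bar m^{-1/2}$ and $\lambda\le\mu_z+A\bar m^{-1/2}$. There are three cases.

- *The block is late and $\Delta\le2A\bar m^{-1/2}$.* Then $a_z\le2\sqrt{\bar m}\lesssim1/\Delta$. There are at most $K$ segments, so Step 1 gives (8).
- *The block is early and $\Delta\le2A\bar m^{-1/2}$.* Games of the group have $\theta\ge\lambda-2A\bar m^{-1/2}$, and the block ends by depth $2\bar m$. By Lemma 1(b), each run up to the end of the block has net gain at least $-\tilde O(1/\Delta)$.
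- *$\Delta>2A\bar m^{-1/2}$.* Games of the group have $\theta\ge\lambda+\Delta/2$. Each run of length $\ell$ has net gain at least $\ell\Delta/2-L\sqrt\ell\ge-L^2/\Delta$.

In the last two cases there is therefore some $b\lesssim1/\Delta$ that cuts off no game of the group before the end of the block. For every game $i$ of the class, let $F_i(s)$ be the sum of $v_t+d_t$ over its $(b,s)$-retained tickets. Sum (5), using $U_t\ge0$ and condition 2. This gives $F_i(s)\ge-b-2-\Pi_i$. Hence

$$\sum_i|F_i(s)|\le\sum_iF_i(s)+2K(b+2)+2\Pi\le\mathcal E+2K(b+2)+3\Pi.$$

For a segment of the group, $H_{\rm end}$ is the difference of the values of $F_i$ at the two ends of the block. This proves (8).

*Step 4: conclusion.* Apply Cauchy–Schwarz to (7) within each group, with (Z2) and (8):

$$\mathcal E\lesssim\sum_{\rm groups}\Big(\sqrt{nK+n\Delta(\Pi+\mathcal E)}+n\Delta\Big)\lesssim B+\sqrt{B(\Pi+\mathcal E)}.$$

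Solving for $\mathcal E$ proves the lemma. ∎

In particular, $|\sum d_t|\le\Pi+\tilde O(B)$.

### 4.7. Proof of Theorem 1

Fix a time $T$. Let $\mathcal T$ and $\mathcal T'$ be the sets of the first $T$ tickets of EBWR and of $P$. Let $\lambda$ be the price of EBWR at time $T$. The two sets have equal size, so

$$G_{\rm EBWR}(T)-G_P(T)=\sum_{\mathcal T\setminus\mathcal T'}(X-\lambda)-\sum_{\mathcal T'\setminus\mathcal T}(X-\lambda).\tag{9}$$

We show that each class contributes at least $-\tilde O(B)$ to the first sum and at most $\tilde O(B)$ to the second.

We work on $\Omega$ and on the event of Lemma 4. The two procedures below are defined for each fixed $T$ and each fixed price of the grid, with EBWR also stopped if its price falls below that value. There are $O(N^3)$ of them. By a union bound, all the estimates hold together with probability at least $1-N^{-2}$, and so they apply to the realized $\lambda$.

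**Tickets taken only by EBWR.** Run $P$ for $T$ steps. Then run EBWR for $T$ steps from the beginning, handing it already revealed tickets when it asks for them. The newly revealed tickets are $\mathcal T\setminus\mathcal T'$. Each has $I^+(x_t)>\lambda_t\ge\lambda$, where $\lambda_t$ is the price of its episode.

At such a ticket $\theta\ge\lambda-\tilde O(m^{-1/2})$. In one game, the opening and closing tickets form two runs of length at most $n/K$, over which $\sum m^{-1/2}=O(\sqrt{n/K})$. By Lemma 1(b), their net gain is at least $-\tilde O(\sqrt{n/K})=-\tilde O(B/K)$.

Suppose that a game has $\mu\ge\lambda+3L\Delta_0$ at its first new middle ticket. Then $\theta\ge\lambda+\Delta_0$, and its new middle tickets have net gain at least $-L^2/\Delta_0=-L^2B/K$.

Count the new middle tickets of all other games. Let $U_t$ be the function of the episode, and $\tilde p_t$ a maximizer in (3). We check the conditions of Lemma 7.

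- Condition 1 holds because these games have $\theta-\lambda\lesssim\Delta_0$.
- For condition 2, each episode ends with $U=0$. The sets $J$ never grow, and lowering the price by $N^{-2}$ raises $U$ by at most $1/N$. So the next episode of that game starts with $U\le1/N$.
- Condition 3 is Lemma 4(b).

At a counted ticket $U_t(x_t)>0$. So $U_t(x_t)\le\max\{\tilde Q,(N_i-s)(I^--\lambda_t)\}$, and Lemma 5 gives $v_t\ge-N^{-2}$. Summing (5),

$$\sum_{\rm counted}(X_t-\lambda)\ge\Pi+\sum d_t-\sum_iU_i^{\rm last}-O(1).$$

It remains to bound $U_i^{\rm last}$. It is zero if the last counted ticket ends an episode. If that ticket leads to a closing state, the band bounds it by $\tilde O((n/K)\Delta_0+\sqrt{n/K})=\tilde O(B/K)$. Otherwise the game is the one interrupted at time $T$, and the bound is $\tilde O(n\Delta_0)=\tilde O(B)$.

Lemma 7 now shows that the class contributes at least $-\tilde O(B)$ to the first sum in (9).

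**Tickets taken only by $P$.** If $\lambda=1$, their net gain is nonpositive. Otherwise use the price $\lambda'=\lambda+N^{-2}$, which changes the sum by at most 1. Run EBWR first and $P$ second, so that the new tickets are $\mathcal T'\setminus\mathcal T$.

For each game, let $x_0$ be its state at the end of its last completed episode. That episode had price $\lambda$ or $\lambda'$. We may assume that $x_0$ is below the cap. There $U(x_0)=0$. With $V$ taken at price $\lambda'$, the stopping rule and Lemma 5 give

$$V(x_0)\le N^{-3},\qquad I^-(x_0)\le\lambda',\qquad I^+(x_0)\le\lambda'\text{ if }x_0\text{ is opening}.$$

Thus $\theta-\lambda'\lesssim\Delta_0$ if $x_0$ is opening or middle, and $\theta-\lambda'\lesssim r(x_0)^{-1/2}$ if it is closing. By Lemma 1(b), any run after $x_0$ has net gain $\lesssim B$, and any run of closing tickets after $x_0$ has net gain $\lesssim B/K$. The first bound disposes of the game interrupted at time $T$.

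In every other game the new tickets start at $x_0$. Let $x^\dagger$ be the first state from $x_0$ on with $I^+\le\lambda'$, if there is one. By Lemma 1(c), the new tickets from $x^\dagger$ on have net gain at most $\sum(X_t-\rho_w(x_t))$. Given the types of all games, these terms are martingale differences. By Azuma's inequality, their total over the class is at most $LB$ with probability at least $1-N^{-9}$.

The closing tickets before $x^\dagger$ contribute $\lesssim B$ in all. Count the middle tickets before $x^\dagger$, with price $\lambda'$, $U_t=\mathrm{clip}\,V$ and $\tilde p_t=p(x_t)$. They exist only if $x_0$ is middle, and then they start at $x_0$. The three conditions of Lemma 7 hold. By Lemma 5 and (4), $U_i^{\rm first}\le N^{-2}$ and $v_t\le N^{-2}$. Summing (5),

$$\sum_{\rm counted}(X_t-\lambda')\le-\Pi+\sum d_t+O(1)\lesssim B.$$

Adding the classes in (9) proves the theorem. ∎

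### 4.8. Consequences

**Corollary 1 (minimax regret).** *Take $K\ge4$ games of $n$ binary tickets, with $N_i=n$, and let $N/4\le t\le3N/4$. Let $R^*(t)$ be the minimax expected regret against OS, over policies that know $t$. The worst-case regret of EBWR, run after a random renaming of the games, is at most*

$$\Big(1+\frac{C(\log N)^C}{\sqrt K}\Big)R^*(t).$$

**Proof.** The expected gain of OS is unchanged by renaming. Theorem 1, with a minimax policy as competitor, bounds the regret by $R^*(t)+C(\log N)^C\sqrt N$. It remains to show that $R^*(t)$ is at least of order $K\sqrt n$.

Let all tickets be independent fair coins. Every policy gains $t/2$ on average. Form $\lfloor K/4\rfloor$ fixed disjoint pairs of games. One static allocation exhausts the better game of each pair, ignores the other, and takes its remaining tickets from the unpaired games in a fixed order. It gains $t/2+\lfloor K/4\rfloor E|W-W'|/2$, where $W,W'$ are independent Binomial$(n,1/2)$ variables. OS gains at least as much, and $E|W-W'|$ is of order $\sqrt n$. ∎

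**Corollary 2 (arbitrary sizes).** *Let the sizes $N_i$ be arbitrary, with sum $M\ge3$. Given random rates $\theta_i$, let the tickets be independent, with law Bernoulli$(\theta_i)$ in game $i$. Assume that the law of the rates is invariant under permutations of games whose sizes lie in the same interval $(2^{j-1},2^j]$. For instance, they may be independent draws from any prior. Then EBWR, knowing only the sizes, has at every time $t$ an expected gain within $C(\log M)^C\sqrt M$ of the Bayes-optimal policy for that law and that horizon.*

**Proof.** Let class $j$ consist of the games with sizes in $(2^{j-1},2^j]$. Extend each to $2^j$ tickets by further Bernoulli$(\theta_i)$ draws, and cap it at $N_i$. Given the multisets of types, this is the model of Section 3, with $N\le2M$. The Bayes-optimal policy is a competitor. By Cauchy–Schwarz, $\sum_j\sqrt{n_jK_j}=O(\sqrt{M\log M})$. ∎

This covers the uniform and Pareto models simulated by Féraud and Urvoy (2012).

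## 5. Lower bounds on synthetic problems

### 5.1. The rate is optimal

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Take one class of $K\ge2$ games with $N_i=n\ge n_0$. For every policy $P$ that does not know the instance, there are an instance and a time $t\in\{n,K\}$ such that*

$$G^*(t)-E[G_P(t)]\ge c_0\sqrt N.$$

*The time depends only on $n$ and $K$.*

**Proof.** Bernoulli tickets with exchangeable rates form a mixture of instances. It suffices to find such a law under which $P$ trails a policy that knows the law.

*First problem: $t=n$.* Let $A$ be a large constant and $n_0=\lceil256A\rceil$. Put

$$K'=\min\big(K,\lfloor n/(64A)\rfloor\big),\qquad\Delta=\sqrt{AK'/n}\le1/8,\qquad j=\lceil K/K'\rceil\le K/2.$$

Under law 0, a random set $S$ of $j$ games has rate $1/2+\Delta$, and the others have rate $1/2$. Under law 1, a further random set $S'$ of $j$ games outside $S$ has rate $1/2+2\Delta$. Measure regret against $n\theta^*$, where $\theta^*$ is the best rate.

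A policy knowing $\theta^*$ can repeatedly pick a uniform game, and stay until the sum of $X-\theta^*+\Delta/2$ during the visit falls below $-1/\Delta$. By Wald's identity, a visit to a suboptimal game costs at most $4/\Delta$ in expectation. By Hoeffding's maximal inequality, a best game is left with probability at most $e^{-4}$. There are thus at most $2K'$ visits on average, and the regret is at most $8K'/\Delta$.

Suppose that the regrets $R_0,R_1$ of $P$ are both at most $9K'/\Delta$. The relative entropy from its history under law 0 to its history under law 1, averaged over $(S,S')$, is at most

$$\frac j{K-j}\cdot\frac{R_0}\Delta\cdot16\Delta^2\le576.$$

The Bretagnolle–Huber inequality states that $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ (Lattimore and Szepesvári, 2020). Apply it to the event that more than $n/2$ tickets are taken outside $S$, and use Jensen's inequality:

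$$R_0+R_1\ge\frac{n\Delta}4e^{-576}=\frac{Ae^{-576}}4\cdot\frac{K'}\Delta.$$

This is a contradiction for large $A$. So under one of the laws $P$ trails by at least $K'/\Delta=\sqrt{K'n/A}$. This proves the theorem when $K$ is at most any fixed multiple of $n$.

*Second problem: $t=K\ge n$.* Let $\epsilon=\sqrt{n/K}/24$. Under law $\pm$, the rates are independent. A rate is 1 with probability $(1\pm\epsilon)/(2n)$, is 0 with probability $1/2$, and is $1/2$ otherwise.

The expected net gain at price $1/2$ is half the expected difference between the numbers of tickets taken at rate 1 and at rate 0. Let $O\le K$ be the number of games opened. Every policy has expected net gain at most $\pm\epsilon E[O]/4$. This is attained up to $n/2$ by a policy that takes one ticket from each opened game of rate 0 and finishes each opened game of rate 1, except possibly the last.

Under law $+$, open games in turn and leave each at its first loss. A game uses at most 3 tickets on average, so $E[O]\ge K/3$. The net gain is at least $\epsilon K/12-n/2$.

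Under law $-$, leave a game if its first ticket loses, and finish it otherwise. A game uses at least $n/4$ tickets on average, so $E[O]\le8K/n$. The net gain is at least $-2\epsilon K/n-n/2$.

The relative entropy between the two laws of one rate is at most $8\epsilon^2/n$. By Pinsker's inequality, the two experiments are within $1/12$ in total variation. So $E_+[O]-E_-[O]\le K/12$ for $P$. Its two shortfalls add up to at least

$$\epsilon K\Big(\frac1{12}-\frac2n-\frac1{48}\Big)-n\ge\frac{\sqrt{nK}}{576}-n.$$

This is of order $\sqrt N$ once $K/n$ exceeds a constant. ∎

### 5.2. UCBWR does not have this guarantee

Fix an even $n\ge4$, and let $K\to\infty$ through even values. Let half of the games have only winning tickets and the others only losing tickets. The bonus of UCBWR after $s$ draws is $\sqrt{(1-(s-1)/n)\,2\log t/s}$. Once $t$ exceeds a constant depending on $n$, bonuses at different depths differ by more than 1. From then on UCBWR always picks a least scratched game.

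At $t=N/2$ it has therefore gained $N/4+o(N)$. Leaving each game at its first loss gains at least $N/2-K/2\ge3N/8$. So UCBWR trails $G^*$ by order $N$, while EBWR trails it by at most $\sqrt N\,\mathrm{polylog}\,N$.

## 6. Conclusion

For binary scratch games of equal size, knowing the horizon and the instance up to renaming is worth at most $\sqrt N\,\mathrm{polylog}\,N$. This is tight up to logarithms for two or more games above a constant size. One policy thus meets the goal of uniform optimization, with an error smaller than the mid-horizon minimax regret by a factor $\sqrt K$, up to logarithms. The same upper bound holds for arbitrary sizes when tickets are independent given the rates and the rates of games of comparable size are exchangeable.

The result is theoretical. The powers of the logarithm are large, and we have run no experiments. The proof also uses binary rewards, through the two-dimensional state $(s,k)$. A practical version of EBWR and an extension to general rewards remain open.

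## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 66, 2020.

D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal. Mortal multi-armed bandits. In *NIPS*, 2008.

R. Combes, C. Jiang, and R. Srikant. Bandits with budgets: regret lower bounds and optimal algorithms. In *SIGMETRICS*, 2015.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

R. Féraud and T. Urvoy. A stochastic bandit algorithm for scratch games. In *ACML*, pages 129–143, 2012.

R. Féraud and T. Urvoy. Exploration and exploitation of scratch games. *Machine Learning*, 92, 2013.

N. Gast, B. Gaujal, and K. Khun. Reinforcement learning for Markovian bandits: is posterior sampling more scalable than optimism? arXiv:2106.08771, 2021.

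S. Gaucher. Finite continuum-armed bandits. arXiv:2010.12236, 2020.

J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41, 1979.

E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319, 2008.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

J. F. Hannan and H. Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics*, 26, 1955.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

C.-W. Hsu, B. Kveton, O. Meshi, M. Mladenov, and C. Szepesvári. Empirical Bayes regret minimization. arXiv:1904.02664, 2019.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

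Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. In *NIPS*, 2015.

Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In *Second Berkeley Symposium*, 1951.

R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2, 1974.

J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko. Rotting bandits are no harder than stochastic ones. In *AISTATS*, 2019.

L. A. Shepp. Explicit solutions to some problems of optimal stopping. *Annals of Mathematical Statistics*, 40, 1969.

J. Tang and Y. Polyanskiy. Capacity of noisy permutation channels. *IEEE Transactions on Information Theory*, 69, 2023.

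G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *STOC*, 2016.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.
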